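# Optimal Loss for Fair Subset Selection across Overlapping Categories

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Zhang and Nguyen (2026) choose $k$ items for $M$ overlapping categories by maximizing a soft minimum of log-determinants with a membership floor $\mathrm{LO}$. Their only approximation guarantee needs disjoint categories and a margin condition. Under the exact minimum, they show that greedy selection can lose about $2(\frac1M-\frac1k)\log\frac1{\mathrm{LO}}$ per item. We determine, up to absolute constants, the smallest loss that a polynomial-time selector can guarantee. At zero ridge and for $k^{\Omega(1)}\le M\le k$, it is
$$\Theta\bigl(1+\min\{\sigma,\sigma^2/\tau\}\bigr),\qquad \sigma=\tfrac{2\sqrt M}{k}\log\tfrac1{\mathrm{LO}},$$
for every floor and every temperature $\tau\ge0$, unless $\mathrm P=\mathrm{NP}$. We also give matching bounds for polynomially more categories than picks, assuming $\mathrm{NP}\ne\mathrm{RP}$. The selector is deterministic and allows arbitrary overlap and near-duplicates. In contrast, greedy with swaps can lose nearly $2\log\frac1{\mathrm{LO}}$ at any fixed temperature. With a positive ridge, a loss of order $\log\frac1{\mathrm{LO}}$ is NP-hard to avoid for four categories.

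## 1 Introduction

In a multi-label pool, the items that represent the most categories are often the most repetitive. A traffic camera may record hundreds of frames showing a bus, a bicycle and a pedestrian. Each frame serves three categories, but a second frame adds little to the first. A selector has to weigh this redundancy against the needs of all categories together.

Xu, Zhang and Nguyen (2026), henceforth XZN, express this trade-off as a soft minimum of category log-determinants. They prove that greedy selection works on partitions under a margin condition, and that exact-minimum greedy can fail on shared near-duplicates. Their alternative is a Stiefel relaxation, which they show to be loose for small floors and whose rounding has no guarantee. Two questions remain. Can an efficient selector control its loss on every pool? How small can that loss be?

**Contributions.**

1. **Greedy at every temperature.** We raise the coefficient in XZN's lower bound from $2(\frac1M-\frac1k)$ to $2(1-\frac1M-\frac1k)$ and extend it to soft minima and multi-item swaps. Unbounded loss also occurs without overlap (Section 4).
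2. **A guarantee for arbitrary overlap.** We round a concave relaxation while preserving the determinant and all category counts at once. The counts meet Spencer's discrepancy bound. When $M=o(k)$, the determinant loses a factor of only $e^{k+o(k)}$ (Section 5).
3. **Matching hardness.** The resulting loss has the optimal order jointly in the budget, category count, floor and temperature. The guarantee cannot extend to all instances with a positive ridge (Section 6).

## 2 Background and Related Work

We review determinant maximization and discrepancy rounding, and identify what our proofs take from each.

**Determinant maximization.** Under a size constraint alone, Nikolov (2015) approximates the largest principal minor within $e^{k+o(k)}$. Some exponential factor is unavoidable (Çivril and Magdon-Ismail, 2013). Nikolov and Singh (2016) estimate the optimum under partition constraints. Algorithms with factor $e^{O(k)}$ were recently found for partition matroids (Bansal and Xu, 2026; Sun and Vondrák, 2026) and for all matroids (Bansal, Li, Singh and Xu, 2026; Laddha, 2026).

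These algorithms give constant loss in two special cases of the zero-ridge problem. For fixed $M$, one can enumerate the counts of all $2^M$ membership patterns, which takes $k^{O(2^M)}$ calls. For disjoint categories at $\tau=0$, one can guess the smallest count and draw the remaining items from a copy of the pool. Neither reduction handles a growing number of overlapping categories in polynomial time. Lau and Zhou (2022) allow several knapsack constraints, but need budgets well above the feature dimension.

The work closest to ours in method is Bansal, Li, Singh and Xu (2026). We use their relaxation, their Laplacian description of its Hessian, and their idea of charging curvature to entropy. They lose $e^{14k}$ under one matroid constraint. Our Lemma 3 shows that the ratio of the two curvatures tends to one in the number of directions we need. This yields the leading constant one and leaves room to control every category.

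**Discrepancy rounding.** Our count errors have the form of the bounds of Spencer (1985) and Beck and Fiala (1981). Bansal and Nagarajan (2016) obtain bounds of this kind for matroid bases with linear costs. We adapt the deterministic walk of Levy, Ramadas and Rothvoss (2017), which uses an exponential potential and freezes the heaviest constraints. Amplifying a hardness gap by a Hadamard matrix is due to Charikar, Newman and Nikolov (2011). We carry that method over to soft minima and to $M\gg k$.

## 3 Category Kernels and the Loss of a Selector

**The objective.** We use the model of XZN. Let $K$ be the Gram matrix of $n$ unit vectors, let $G_1,\dots,G_M\subseteq[n]$ be nonempty categories, and let $1\le k<n$. Fix a floor $0<\mathrm{LO}<1$, a ridge $\rho\ge0$ and a temperature $\tau\ge0$. The diagonal matrix $\Omega_q$ has entry $1$ on $G_q$ and $\mathrm{LO}$ elsewhere. For $|S|=k$, set
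$$L^{(q)}=\Omega_qK\Omega_q+\rho I,\qquad d_q(S)=\tfrac1k\log\det L^{(q)}_S,\qquad F_\tau(S)=\operatorname{softmin}_\tau\bigl(d_q(S)\bigr)_q .$$
Here $\operatorname{softmin}_t(c)=-t\log\frac1M\sum_qe^{-c_q/t}$, with $t=0$ denoting the minimum. It lies between $\min_qc_q$ and $\min_qc_q+t\log M$. The *loss* of $S$ is $\max_{|T|=k}F_\tau(T)-F_\tau(S)$.

**Zero ridge.** When $\rho=0$ we assume $\operatorname{rank}K\ge k$. Write $x(G)=\sum_{i\in G}x_i$ and
$$a=2\log\tfrac1{\mathrm{LO}},\qquad \varphi(x)=\operatorname{softmin}_{\tau k}\bigl(a\,x(G_q)\bigr)_q,\qquad \Psi(S)=\log\det K_S+\varphi(\mathbf 1_S).$$
Factoring $\Omega_q$ out of each determinant gives
$$kF_\tau(S)=\Psi(S)-ak.\tag{1}$$

**The scale of the loss.** Let $\Delta$ be the largest number of categories that contain one item. Define
$$m=\min(M,k),\qquad \Lambda=\log\frac{eM}{m},\qquad \sigma=\frac{a\sqrt m}{k},\qquad E=\min\Bigl\{\sigma\sqrt\Lambda,\ \frac{\sigma^2}{\tau}\Bigr\},$$
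with $\sigma^2/0=\infty$. Note that $\Lambda=1$ when $M\le k$.

In algorithmic statements the inputs are rational, and time is measured in their bit length. The letters $c$ and $C$ denote positive absolute constants. The lower bounds are proved in Appendix A and the upper bounds in Appendix B.

## 4 Greedy Selection at Every Temperature

At zero ridge, XZN's greedy selector repeatedly adds the item that maximizes $\Psi$. An *$r$-swap* replaces at most $r$ selected items. XZN prove their lower bound for $\tau=0$ and $r=1$. They observe the failure numerically for $\tau>0$, and leave open whether it needs overlap.

**Proposition 1 (Greedy with swaps).** *Let $\rho=0$, $\tau\ge0$ and $r\ge1$. For every floor there are instances on which greedy followed by improving $r$-swaps has the following loss, however ties are broken.*

1. *If $s>r$, $M=\binom sr$ and $s$ divides $k$, the loss is at least*
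$$2\Bigl(1-\frac rs-\frac1k\Bigr)\log\frac1{\mathrm{LO}}-\tau k\log M-\frac{\log k}k .$$
2. *If $M\ge r+3$ and $M$ divides $k$, the categories can be taken to partition the items, and the loss is at least*
$$\frac2M\log\frac1{\mathrm{LO}}-\tau(k+1)\log M-\log4 .$$

For one-item swaps, take $s=M$ in the first part. The count term $\varphi/k$ always lies in $[0,a]$. So for large $M$ and a small floor, greedy can forfeit almost all of it.

## 5 A Relaxation That Can Be Rounded

Our main guarantee places no condition on the overlap or on the conditioning of $K$.

**Theorem 1 (Guarantee on every pool).** *Let $\rho=0$. A deterministic polynomial-time algorithm returns a size-$k$ subset with loss at most*
$$1+C\,\frac mk\log\frac{ek}m+C\min\Bigl\{E,\ \frac{a\Delta}k\Bigr\}.$$
*In particular, its loss is $O(1+E)$.*

For $M\le k$, the coefficient of $\log\frac1{\mathrm{LO}}$ is $O(\sqrt M/k)$, against nearly $2$ for greedy. If $M=o(k)$ and $\sqrt M\log\frac1{\mathrm{LO}}=o(k)$, the loss is $1+o(1)$. This equals Nikolov's guarantee for selection without categories.

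**The relaxation.** Let $P=\{x\in[0,1]^n:\sum_ix_i=k\}$ and $p(z)=\sum_{|S|=k}\det K_S\prod_{i\in S}z_i$. Following Bansal, Li, Singh and Xu (2026), define
$$W(x)=\inf_{\theta\in\mathbb R^n}\bigl\{\log p(e^\theta)-\langle\theta,x\rangle\bigr\},\qquad \Phi(x)=W(x)+\sum_ix_i\log x_i .$$
The function $\Phi$ is concave, and $\Phi(\mathbf 1_S)\ge\log\det K_S$. We maximize $\Phi+\varphi$ over $P$ and round the result by the next theorem.

**Theorem 2 (Rounding volume and counts together).** *Let $K\succ0$ and let $x^0\in P$ be rational. Take $(\tilde\varphi,\gamma)=(0,0)$ or, provided $\tau\ge\sigma/\sqrt\Lambda$, take $(\tilde\varphi,\gamma)=(\varphi,a^2/(\tau k))$. A deterministic polynomial-time algorithm finds a size-$k$ set $S$ with*
$$\log\det K_S+\tilde\varphi(\mathbf 1_S)\ge\Phi(x^0)+\tilde\varphi(x^0)-k-Cm\log\frac{ek}m-C\gamma m\tag{2}$$
*and, for every category $q$,*
$$\bigl||S\cap G_q|-x^0(G_q)\bigr|\le C\min\{\sqrt{m\Lambda},\ \Delta\}.\tag{3}$$

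**Positive ridge.** A ridge never lowers a score. As XZN note, it raises the score of $S$ by at most $\log(1+\rho/(\mathrm{LO}^2\mu))$ when $\lambda_{\min}(K_S)\ge\mu>0$. Theorem 1 therefore holds for $\rho>0$ with this term added, provided one optimal subset satisfies the eigenvalue bound.

## 6 Why No Efficient Selector Does Better

The lower bound holds for each prescribed choice of category count, floor and temperature.

**Theorem 3 (Matching hardness).** *There is an absolute $c>0$ with the following property. Fix $\zeta\in(0,1)$. Let $M$, $\mathrm{LO}$ and $\tau$ be functions of $k$, computable in time polynomial in $k$, with $k^\zeta\le M\le k^{1/\zeta}$. Suppose a polynomial-time algorithm has loss at most $c(1+E)$ on all zero-ridge instances with these parameters and large $k$. Then $\mathrm{NP}=\mathrm{RP}$. If $M\le k$ for all $k$, then $\mathrm P=\mathrm{NP}$.*

In this range, Theorems 1 and 3 identify the best polynomial-time loss as $\Theta(1+E)$. Raising the temperature changes its order only after $\tau$ passes $\sigma/\sqrt\Lambda$.

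The zero-ridge hypothesis of Theorem 1 cannot be removed.

**Theorem 4 (A positive ridge is hard).** *Fix rational $\tau\ge0$, $\mathrm{LO}$ and $\rho$ with $0<\rho\le\mathrm{LO}^2$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm has loss at most $c\log\frac1{\mathrm{LO}}-C-\tau\log4$ on all instances with four categories.*

The same reduction covers randomized selectors unless $\mathrm{NP}=\mathrm{RP}$. Under that assumption, XZN's safeguarded Stiefel selector, run for polynomial time, has no floor-independent guarantee under any polynomial-time rounding rule.

## 7 Discussion and Future Work

At zero ridge, the unavoidable loss has two sources. Maximizing volume costs a constant per item, and balancing overlapping counts costs $E$. Near-duplicates trap greedy but add nothing to this order. A positive ridge changes the picture, because it lets different categories measure different ranks.

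Our results are worst-case bounds for the discrete objective. We have not optimized the running time or run experiments, and we do not revisit XZN's level-shift analysis. We have not shown the dependence on $\Delta$ to be tight. Recent vector-balancing algorithms (Guo, Fang and Lu, 2026) suggest that $\sqrt\Delta$ may be attainable. Positive ridges with two or three categories also remain to be settled.

## A Technical Appendix

This appendix proves the lower bounds for greedy (A.1) and for all efficient selectors (A.2–A.4).

### A.1 The greedy instances

As in XZN, a *near-duplicate* has feature $\sqrt{1-\eta^2}\,g+\eta f_i$, where $g,f_1,f_2,\dots$ are orthonormal. Any Gram matrix of near-duplicates dominates $\eta^2I$. Both instances also contain $k$ *decoys*, whose features are orthonormal and orthogonal to all other features.

**Proof of Proposition 1.** (1) Assume $a>\tau k\log M$, since otherwise the claimed bound is negative. Put $\eta^2=M^{-\tau k}k^{-1/k}$ and index the categories by the $r$-subsets $J$ of $[s]$.

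An *anchor* with feature $g$ lies in every category, and the decoys lie in none. For each $j\in[s]$ there are $k/s$ near-duplicates of type $j$, which lie in category $J$ exactly when $j\notin J$. Thus any $r$ near-duplicates all miss some common category.

The anchor is the unique best first pick. A set consisting of the anchor and decoys has $\Psi=a$. A set containing the anchor and between $1$ and $r$ near-duplicates has smallest count one, so
$$\Psi\le\log\eta^2+a+\tau k\log M<a .$$
A set with no anchor and at most $r$ near-duplicates has $\Psi\le\tau k\log M<a$. Hence greedy returns the anchor and $k-1$ decoys, and no $r$-swap improves this set.

The set of all $k$ near-duplicates has $\Psi\ge k\log\eta^2+ak(1-r/s)$. Subtract $a$ and divide by $k$.

(2) Put $\eta^2=M^{-\tau k}/4$. Category $1$ consists of the decoys, and every other category consists of $k/M$ near-duplicates.

A set with at most one near-duplicate has $0\le\Psi\le\tau k\log M$. A set with between $2$ and $r+1$ near-duplicates leaves a category empty and has determinant at most $2\eta^2$, so it has $\Psi\le-\log2$. Neither greedy nor an improving swap therefore reaches a set with two near-duplicates. A set with $k/M$ items from each category has $\Psi\ge k\log\eta^2+ak/M$, which gives the bound. ∎

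### A.2 The matching problem

A three-dimensional matching instance has three parts of size $t$ and a family of triples, each containing one element of each part. We use the following theorem of Petrank (1994).

> There are constants $b$ and $\alpha>0$ such that, for instances in which each element lies in at most $b$ triples, it is NP-hard to distinguish those with a perfect matching (YES) from those whose matchings all have size at most $(1-\alpha)t$ (NO).

Disjoint copies and isolated triples enlarge an instance to any prescribed larger $t$, at the price of halving $\alpha$. We halve $\alpha$ once and for all. We may assume that there are more than $t$ triples, since other instances are trivial.

For a set $T$ of triples, let $e_j(T)$ be $|T|$ minus the number of elements of part $j$ that $T$ covers. Deleting at most $\sum_je_j(T)$ triples leaves a matching. Hence in a NO instance
$$|T|\ge t\quad\Longrightarrow\quad e_1(T)+e_2(T)+e_3(T)\ge\alpha t.\tag{4}$$

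### A.3 Zero ridge

**Proof of Theorem 3.** We build two tests, neither of which accepts a NO instance. On a YES instance, the first accepts if the loss is below an absolute constant $c'$, and the second accepts if the loss is below $c'E$. A loss of at most $c(1+E)$ with $c<c'/2$ meets one of these conditions, so running both tests decides the matching problem. Since $m\ge k^\zeta$, we can take $k$ polynomial in the size of the matching instance.

*The volume test.* Take $t=k$. Each triple is an item whose feature is its incidence vector divided by $\sqrt3$. Every category contains all items. Reject if $\operatorname{rank}K<k$.

A perfect matching has $F_\tau=0$. In a NO instance, take any $k$ triples and repeatedly remove an intersecting pair until a matching remains. At least $\alpha k/2$ pairs are removed, and each has Gram determinant at most $8/9$. Fischer's inequality gives $F_\tau\le-\frac\alpha2\log\frac98$. Accept if the returned score exceeds this value.

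*The count instance.* Take $t=\lfloor m/24\rfloor$ and $K=I$, and identify each part with $[t]$. The items are the triples, $t$ *spares* indexed by $[t]$, and $k-2t$ *universal* items. For a part $j$ and $h\in\{\pm1\}^t$, let $G_{j,h}$ contain

- all universal items,
- the triples whose $j$-th element $w$ has $h_w=1$,
- the spares $w$ with $h_w=-1$.

We choose a list $\mathcal H$ of at most $M/6$ sign vectors below. The categories are $G_{j,h}$ and $G_{j,-h}$ for $j\le3$ and $h\in\mathcal H$. Copies of $[n]$ bring their number to $M$.

Exchanging an item for a universal one lowers no count, so we may assume that the returned set $S$ contains all universal items. Its set $T$ of triples then has $|T|\ge t$. Let $y^j_w$ be the number of triples of $T$ through element $w$ of part $j$, minus one if spare $w$ is in $S$. Then $y^j\in\{-1,\dots,b\}^t$ and
$$|S\cap G_{j,h}|=k-t+\tfrac12\langle h,y^j\rangle .$$

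Put $\alpha'=\alpha/(3b)$, and call a vector *dense* if it has at least $\alpha't$ nonzero entries. In a NO instance some $y^j$ is dense, by (4). The second test accepts if none is.

In a YES instance, a perfect matching together with all spares and universal items gives $y^1=y^2=y^3=0$. Call its score $F^*$. It remains to show that $F^*-F_\tau(S)\ge c'E$ whenever some $y=y^j$ is dense. The categories will not depend on $\tau$, so by continuity we may assume $\tau>0$.

Pairing $h$ with $-h$ gives
$$F^*-F_\tau(S)=\tau\log\mathbb E\cosh(Y/\tau).\tag{5}$$
Here $Y$ takes the value $a\langle h,y^j\rangle/(2k)$ with a probability of at least $2/M$ for each pair $(j,h)$, and is otherwise zero. Indeed, these probabilities are the soft-min weights at the matching solution, where each copy of $[n]$ weighs less than any other category.

*Hadamard rows.* Take a Sylvester–Hadamard matrix of order $t'\in[t,2t)$ and keep its first $t$ columns. Put each row into $\mathcal H$ exactly $\lfloor M/(12t')\rfloor$ times. This adds between $M/24$ and $M/12$ vectors.

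By orthogonality of the columns, the mean of $\langle h,y\rangle^2$ over these vectors is $\|y\|^2\ge\alpha't$. Thus $\mathbb EY^2\ge c_1^2\sigma^2$ for an absolute $c_1>0$. The function $u\mapsto\cosh\sqrt u$ is convex, so (5) gives
$$F^*-F_\tau(S)\ge\tau\log\cosh(c_1\sigma/\tau)=\Omega\bigl(\min\{\sigma,\sigma^2/\tau\}\bigr).\tag{6}$$
This suffices when $\Lambda$ is at most an absolute constant $\Lambda_0$. In particular, the reduction is deterministic for $M\le k$.

*Random rows.* Let $\Lambda>\Lambda_0\ge16$, so that $m=k$ and $M=ke^{\Lambda-1}$. Add $\lfloor M/12\rfloor$ independent uniform sign vectors to $\mathcal H$. Fix a dense $y$ and an integer $1\le\ell\le\Lambda/8$. Since $\Lambda=O(\log k)$, we have $\ell\le\alpha't$ for large $k$.

Split the support of $y$ into $\ell$ blocks of size at least $\alpha't/(2\ell)$. The signed sum $X$ over one block is symmetric and satisfies $\mathbb EX^4\le3(\mathbb EX^2)^2$. By the Paley–Zygmund inequality, $X\ge\sqrt{\alpha't/(4\ell)}$ with probability at least $1/24$. Independence of the blocks gives
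$$\Pr\bigl[\langle h,y\rangle\ge\tfrac12\sqrt{\ell\alpha't}\bigr]\ge24^{-\ell}.$$

By a Chernoff bound, at least $24^{-\ell}M/48$ of the random vectors satisfy this inequality, except with probability $\exp(-ke^{\Lambda/2-1}/192)$. There are at most $t(b+2)^t$ pairs $(y,\ell)$. For large enough $\Lambda_0$, the property holds for all of them with probability at least $9/10$.

In that event $\Pr[Y\ge c_2\sigma\sqrt\ell]\ge24^{-\ell-1}$ for an absolute $c_2>0$. By (5),
$$F^*-F_\tau(S)\ge c_2\sigma\sqrt\ell-8\tau\ell .$$
Let $u=(c_2\sigma/(16\tau))^2$. If $u\ge1$, take $\ell=\lfloor\min(u,\Lambda/8)\rfloor$. The right side is then at least $c_2\sigma\sqrt\ell/2=\Omega(E)$. If $u<1$, then $\sigma=O(\tau)$, and (6) already gives $\Omega(\sigma^2/\tau)$. ∎

### A.4 Positive ridge

**Proof of Theorem 4.** Let $k=4t$. The items are the triples and the $3t$ elements. Assign the vector $v_w=\mathbf e_w\in\mathbb R^{3t}$ to element $w$, and the vector $(\mathbf e_{w_1}+2\mathbf e_{w_2}+2\mathbf e_{w_3})/3$ to the triple $(w_1,w_2,w_3)$. These are unit vectors, and $\sum_iv_iv_i^\top\preceq(b+1)I$ by Cauchy–Schwarz.

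Let $V$ be their Gram matrix, and set
$$\rho'=\rho/\mathrm{LO}^2\le1,\qquad K=(1-\rho')\mathbf 1\mathbf 1^\top+\rho'V .$$
For $j\le3$, category $j$ contains all triples and all elements outside part $j$. Category $4$ contains all elements. Let $r_q(S)$ be the rank of $\{v_i:i\in S\cap G_q\}$, and define the deficit $d(S)=3t-\min_qr_q(S)$.

*NO instances have a large deficit.* Write $d=d(S)$. The set $T$ of selected triples has $|T|\ge t$. Since $r_4=4t-|T|$, we have $|T|\le t+d$. For $j\le3$, $r_j$ is at most $2t$ plus the number of covered elements of part $j$. So at least $t-d$ of those are covered, and $e_j(T)\le2d$. By (4), $d\ge\alpha t/6$.

*Scores measure ranks.* Fix $S$ and $q$. Let $\Omega$ be the restriction of $\Omega_q$ to $S$, and let $\omega$ be its diagonal. Then
$$L^{(q)}_S=\rho X+(1-\rho')\omega\omega^\top,\qquad X=I+e^a\Omega V_S\Omega,$$
so
$$\det L^{(q)}_S=\rho^k\det X\cdot\Bigl(1+\tfrac{1-\rho'}\rho\,\omega^\top X^{-1}\omega\Bigr).$$
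We have $I\preceq X\preceq(b+2)e^aI$ and $ke^{-a}\le\|\omega\|^2\le k$. Hence the logarithm of the last factor varies by at most $2a+\log(b+2)$ over all $S$ and $q$.

By Sylvester's identity, $\det X$ equals the determinant of
$$I_{3t}+\sum_{i\in S}v_iv_i^\top+(e^a-1)\sum_{i\in S\cap G_q}v_iv_i^\top .$$
This matrix is at most $(b+2)\bigl(I+(e^a-1)\Pi\bigr)$, where $\Pi$ projects onto the span of the selected members. Therefore
$$\log\det X\le a\,r_q(S)+3t\log(b+2).$$

*YES instances.* Let $S^*$ consist of a perfect matching and all elements. In each category, its members form a basis of $\mathbb R^{3t}$ with squared determinant at least $9^{-t}$. Thus $\log\det X\ge3ta-t\log9$ for $S^*$. Combining the bounds, every $S$ satisfies
$$F_\tau(S^*)-F_\tau(S)\ge\frac{a\,(d(S)-2)}{4t}-O(1)-\tau\log4 .$$
For large $t$ and suitable $c$ and $C$, a selector with the stated loss returns $d(S)<\alpha t/6$. Computing $d(S)$ then decides the matching problem. ∎

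## B The Concave Relaxation and Its Rounding

This appendix proves Theorems 1 and 2, with each lemma proved where it is stated. Until B.5 we assume $K\succ0$. Then $e^{-B}\le\det K_S\le1$ for all $|S|=k$, where $B$ is polynomial in the input length.

### B.1 Smoothing the relaxation

Let $Z(\theta)=\log p(e^\theta)$ and $\mu_\theta(S)\propto\det K_S\,e^{\theta(S)}$. The gradient $y$ and Hessian $\Sigma$ of $Z$ are the mean and covariance of $\mathbf 1_S$ under $\mu_\theta$. Up to sign, $p(z)$ is a coefficient of the characteristic polynomial of $\operatorname{diag}(z)K$, and $p$ is multiaffine. So $Z$, $y$ and $\Sigma$ can be computed in polynomial time.

The polynomial $p$ is homogeneous and real stable. We use two published consequences.

- **Negative correlation:** $\Sigma_{ij}\le0$ for $i\ne j$ (Borcea, Brändén and Liggett, 2009). Since $\Sigma\mathbf 1=0$, the matrix $\Sigma$ is a weighted graph Laplacian.
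- **Log-concavity:** $\log p$ is concave on the positive orthant (Brändén and Huh, 2020). By the chain rule, $\Sigma\preceq\operatorname{diag}(y)$.

For $0<\varepsilon<1$, define
$$W_\varepsilon(x)=\min_\theta\bigl\{Z(\theta)-\langle\theta,x\rangle+\tfrac\varepsilon2\|\theta\|^2\bigr\}.$$
Its minimizer satisfies $x=y+\varepsilon\theta$. Implicit differentiation gives
$$\nabla W_\varepsilon=-\theta,\qquad\nabla^2W_\varepsilon=-(\Sigma+\varepsilon I)^{-1}.$$
Along unit vectors, the third derivatives of $Z$ are at most $n^{3/2}$, so those of $W_\varepsilon$ are at most $n^{3/2}\varepsilon^{-3}$.

**Lemma 1 (Bounded fields).** *Let $R=n+B+2\log(1/\varepsilon)$. For $x\in P$, we have $\|\theta\|_\infty\le R$ and $0\le W_\varepsilon(x)-W(x)=O(n\varepsilon R^2)$.*

*Proof.* Both $x$ and $y$ sum to $k$, so $\theta$ sums to zero. Suppose $\|\theta\|_\infty>n$. Then the largest entry $\theta_i$ is at least $1$, and the smallest entry $\theta_j$ is at most $-1$. From $x=y+\varepsilon\theta\in[0,1]^n$ we obtain $1-y_i\ge\varepsilon$ and $y_j\ge\varepsilon$.

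Negative correlation and the injection $S\mapsto S-j+i$ give
$$\varepsilon^2\le y_j(1-y_i)\le\mu_\theta(j\in S,\ i\notin S)\le e^{B+\theta_j-\theta_i}.$$
Hence $\|\theta\|_\infty\le\theta_i-\theta_j\le R$.

Finally, $W_\varepsilon$ decreases to $W$ as $\varepsilon\downarrow0$, and $\partial_\varepsilon W_\varepsilon=\|\theta\|^2/2\le nR^2/2$. Integrating from zero proves the second claim. ∎

**Lemma 2 (Solving and completing).** *The function $\Phi$ is concave on $P$, and $\Phi+\varphi$ can be maximized over $P$ to additive error one in polynomial time. Moreover, let $x\in P$ have $N$ fractional coordinates and let $\ell\in\mathbb R^n$. Then some size-$k$ set $S$ agreeing with the integral coordinates of $x$ satisfies*
$$\log\det K_S+\langle\ell,\mathbf 1_S-x\rangle\ge W(x)-N\log2 .$$

*Proof.* For $x>0$, shifting $\theta$ by $\log x$ gives
$$\Phi(x)=\inf_\theta\{\log p(x_1e^{\theta_1},\dots,x_ne^{\theta_n})-\langle\theta,x\rangle\},$$
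an infimum of concave functions. By Lemma 1, $W$ is a uniform limit of continuous functions on $P$, so concavity extends to the boundary.

Lemma 1 also shows that $W(x)$ can be computed to error $2^{-t}$ by convex minimization over a box of side polynomial in $t$ and the input length. On $P$ we have $-B\le W\le n\log2$. Thus the hypograph of $\Phi+\varphi$, truncated below and taken in its affine hull, is a well-bounded convex body with a weak membership oracle and a known interior point. The ellipsoid method optimizes linear functions over such bodies in polynomial time (Grötschel, Lovász and Schrijver, 1988, Section 4.3).

For the last claim, set $\theta=\ell+tu$, where $u_i$ is $1$ if $x_i=1$, is $-1$ if $x_i=0$, and is $0$ otherwise. As $t\to\infty$, the upper bound $Z(\theta)-\langle\theta,x\rangle$ on $W(x)$ tends to
$$\log\sum_S\det K_S\,e^{\langle\ell,\mathbf 1_S-x\rangle},$$
where the sum runs over the at most $2^N$ sets that agree with $x$. Take the largest term. ∎

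### B.2 Directions of low curvature

Let $A$ be the set of fractional coordinates of $x$, and let $D=\operatorname{diag}(x_i(1-x_i))_{i\in A}$. Let $H(x)=\sum_ih(x_i)$, where $h$ is the binary entropy. On $\mathbb R^A$, the Hessian of $H$ is $-D^{-1}$.

**Lemma 3 (Curvature close to entropy).** *Let $x\in P$ have $x_i\in[\delta,1-\delta]$ for all $i\in A$, and suppose $2n^2\varepsilon R\le\delta$. For every integer $1\le r\le|A|/4$, there is an $r$-dimensional subspace of $\mathbb R^A$ on which*
$$-v^\top\nabla^2W_\varepsilon(x)\,v\le\Bigl(1+\frac{32\min(r,k)}{|A|}\Bigr)v^\top D^{-1}v .$$

*Proof.* Write $N=|A|$. Let $\Sigma'$ be the Laplacian of the subgraph of $\Sigma$ induced on $A$. Then $\Sigma\succeq\Sigma'\oplus0$. Put $\Gamma=D^{-1/2}\Sigma'D^{-1/2}$, and let $\lambda_r$ be its $r$-th largest eigenvalue.

By Lemma 1, $\|x-y\|_\infty\le\varepsilon R$. Hence $|\Sigma_{ii}-D_{ii}|\le\varepsilon R$ for $i\in A$, and $|\Sigma_{ij}|\le\Sigma_{jj}\le\varepsilon R$ for $j\notin A$. Since $D_{ii}\ge\delta/2$,
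$$|\Gamma_{ii}-1|\le2n\varepsilon R/\delta\le1/n .$$

*A bound for small $r$.* A Laplacian is at most twice its diagonal, so $0\preceq\Gamma\preceq2(1+\frac1n)I$. Taking traces gives
$$N(1-\tfrac1n)\le2(1+\tfrac1n)(r-1)+N\lambda_r .$$
Because $r\le N/4$ and $N\le n$, it follows that $\lambda_r\ge1-2r/N\ge\frac12$.

*A bound for $r>k$.* The set $J=\{i\in A:x_i\le\frac12\}$ has at least $N-2k\ge N/2$ elements. From $\Sigma\preceq\operatorname{diag}(y)$ we get
$$\Gamma_{JJ}\preceq U,\qquad U=\operatorname{diag}(1+2x_i+\tfrac1n)_{i\in J}\succeq I .$$
The positive-semidefinite matrix $U-\Gamma_{JJ}$ has trace at most $2k+2\le4k$. So at most $N/4$ of its eigenvalues exceed $16k/N$. The remaining eigenvectors span at least $N/4\ge r$ dimensions, on which $\Gamma_{JJ}\succeq(1-16k/N)I$. By Courant–Fischer, $\lambda_r\ge1-16k/N$.

Together the two bounds give $1/\lambda_r\le1+32\min(r,k)/N$. Take $v=D^{1/2}u$, with $u$ in the span of the top $r$ eigenvectors of $\Gamma$. Since $D^{-1}\succeq I$,
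$$v^\top(\Sigma+\varepsilon I)^{-1}v\le v^\top(\Sigma'+\varepsilon I)^{-1}v\le u^\top(\Gamma+\varepsilon I)^{-1}u\le\frac{v^\top D^{-1}v}{\lambda_r}.\qquad∎$$

### B.3 The rounding walk

The walk uses a threshold $\delta$, the smoothing parameter $\varepsilon=\delta^2$, and a step size $\eta\le\delta$. All three are inverse polynomials, chosen in B.4.

For a power of two $N\ge128$, *phase $N$* consists of the steps taken while $N/2<|A|\le N$. The phase is *wide* if $N\ge32M$ and *narrow* otherwise. Put
$$H_N=\begin{cases}N,&N\le k,\\ k\log(eN/k),&N>k,\end{cases}\qquad V_N=\frac{\min(N,k)}N\,H_N .$$
During phase $N$ we have $H(x)\le H_N$. For $N\le k$ this holds because $h\le\log2$. For $N>k$ it follows from $h(t)\le t\log(e/t)$ and Jensen's inequality. Note also that $V_N\le H_N\le N$.

Let $g_q=\mathbf 1_{G_q}$, and let $z_q$ be the change in $x(G_q)$ since the current phase began. In a narrow phase, define
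$$\Lambda_N=\log\frac{64M}N,\qquad s=\sqrt{V_N/\Lambda_N},\qquad \psi(x)=\log\frac1M\sum_q\cosh\frac{z_q}s .$$
Let $\pi$ be the probability vector proportional to $(\cosh(z_q/s))_q$. Let $w$ be the vector of soft-min weights of $\varphi$ at $x$ if $\tilde\varphi=\varphi$, and let $w=0$ otherwise. The matrix $Q=\sum_q(\pi_q+w_q)g_qg_q^\top$ has diagonal entries at most $2$. Differentiating twice gives
$$\nabla^2\psi\preceq s^{-2}Q,\qquad-\nabla^2\tilde\varphi\preceq\gamma Q.\tag{7}$$

**Lemma 4 (An admissible direction).** *Suppose $x$ is in phase $N$ and satisfies the hypotheses of Lemma 3. There is $v\in\mathbb R^A$, orthogonal to $\mathbf 1$ and $\nabla H$, with $v^\top D^{-1}v=1$ and*
$$-v^\top\nabla^2W_\varepsilon\,v\le1+\beta_N,\qquad\beta_N=256\min(N,m)/N .$$
*In a wide phase, $v$ is also orthogonal to every $g_q$, and we put $\kappa_N=0$. In a narrow phase, $v^\top Qv\le\kappa_N:=64\min(N,k)/N$, and $v$ is also orthogonal to*

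- *$\nabla\psi$,*
- *$g_q$ for the $N/32$ categories with the largest $|z_q|$,*
- *$g_q$ for every category with $|G_q\cap A|>32\Delta$.*

*Proof.* Apply Lemma 3 with $r=M+3$ in a wide phase and with $r=N/8$ in a narrow phase. In both cases $r\le|A|/4$ and $\min(r,k)\le4\min(N,m)$. This gives the curvature bound on the whole subspace. A wide phase imposes $M+2$ equations, so a nonzero solution exists.

In a narrow phase, at most $N/32$ categories have more than $32\Delta$ fractional members. The solutions therefore form a space of dimension at least $N/8-N/16-3\ge N/32$. Over a $D^{-1}$-orthonormal basis of this space, the values $v^\top Qv$ sum to at most $\operatorname{tr}(DQ_{AA})\le2\min(N,k)$. Take the basis vector with the smallest value. ∎

**Algorithm 1 (Rounding).** Start from $x=x^0$ and repeat the following.

1. *Clean up.* While some fractional coordinate is within $\delta$ of an integer, move it toward that integer and move another fractional coordinate equally in the opposite direction. End the move when either becomes integral. The second coordinate exists because $\sum_ix_i$ is an integer.
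2. *Finish.* If $|A|\le64$, enumerate the size-$k$ sets that agree with the integral coordinates. Return one maximizing $\log\det K_S+\tilde\varphi(\mathbf 1_S)$.
3. *Step.* Otherwise take $v$ from Lemma 4, with its sign chosen so that $\langle\nabla(W_\varepsilon+\tilde\varphi),v\rangle\ge0$. Replace $x$ by $x+\eta v$.

### B.4 Analysis of the walk

**Proof of Theorem 2.**

*Parameters and running time.* Call an error *negligible* if its total over the run can be made smaller than any prescribed inverse polynomial, by choosing first $\delta$ and then $\eta$ to be small enough inverse polynomials. Since $R=n+B+4\log(1/\delta)$, such a $\delta$ satisfies the hypothesis of Lemma 3. By Lemma 1, $W_\varepsilon-W$ is negligible.

The quantities $1/s$ and $\gamma$ are polynomially bounded, and so are the first three derivatives of $\psi$ and $\tilde\varphi$. For $\tilde\varphi=\varphi$ this uses $\tau\ge\sigma/\sqrt\Lambda$, which gives $a/(\tau k)\le\sqrt\Lambda$.

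There are at most $n$ clean-up moves. Each changes $W_\varepsilon$ by at most $2\delta R$, changes $H$ by at most $2h(\delta)$, and changes any count by at most $\delta$. Their effect on all the quantities we track is therefore negligible.

Since $|v_i|\le\frac12$, a step keeps the fractional coordinates in $[\delta/2,1-\delta/2]$. Along a step, the third derivatives of $H$, $W_\varepsilon$, $\tilde\varphi$ and $\psi$ are bounded by a polynomial $T$ that does not depend on $\eta$. By Taylor's theorem, Lemma 4 and (7), one step has the following effects, up to $O(T\eta^3)$:

- $H$ decreases by $\eta^2/2$;
- $W_\varepsilon+\tilde\varphi$ decreases by at most $(1+\beta_N+\gamma\kappa_N)\,\eta^2/2$;
- in a narrow phase, $\psi$ increases by at most $\kappa_Ns^{-2}\eta^2/2$.

Because $0\le H\le n$, there are $O(n/\eta^2)$ steps. The Taylor errors total $O(nT\eta)$, which is negligible.

Polynomially many bits of precision suffice. The dimension counts in Lemma 4 do not depend on the coefficients of the equations, and its quadratic bounds are stable under perturbation. We can therefore compute $v$ on a fixed rational grid, with $\langle\mathbf 1,v\rangle=0$ exactly and every other requirement met within $\eta^2$. This adds only negligible errors.

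Let $t_N$ be $\eta^2/2$ times the number of steps in phase $N$. The decrease in $H$ shows that, up to negligible errors,
$$t_N\le H_N,\qquad\sum_Nt_N\le H(x^0).\tag{8}$$

*The objective.* By (8), the total decrease in $W+\tilde\varphi$ during the walk is at most
$$H(x^0)+\sum_N\beta_NH_N+64\gamma\sum_{N\text{ narrow}}V_N+1 .$$
All sums run over powers of two. In the first sum, the terms with $N\le m$ total $O(m)$. Each term with $m<N\le k$ equals $256m$. The terms with $N>k$ total $256m\sum_{N>k}\frac kN\log\frac{eN}k=O(m)$. Thus the first sum is $O(m\log(ek/m))$.

The second sum is $O(M)$, because $V_N\le N<32M$. It is also $O(k)$, because $V_N=\frac{k^2}N\log\frac{eN}k$ for $N>k$. Hence it is $O(m)$.

At the finish, apply Lemma 2 with $\ell=\nabla\tilde\varphi(x)$. Every count changes by at most $64$, so
$$\tilde\varphi(\mathbf 1_S)\ge\tilde\varphi(x)+\langle\ell,\mathbf 1_S-x\rangle-64^2\gamma/2 .$$
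The finish therefore costs $O(1+\gamma)$. Finally, $-(1-t)\log(1-t)\le t$ gives $W(x^0)-H(x^0)\ge\Phi(x^0)-k$. This proves (2).

*The counts.* Steps in wide phases change no count. In a narrow phase, $\psi$ starts at zero. By (8) it never exceeds $\kappa_NH_N/s^2=64\Lambda_N$ by more than a negligible amount, so $\psi\le65\Lambda_N$.

A step can change $z_q$ only if $N/32$ other categories have deviations at least as large in absolute value. Just before such a step,
$$\frac N{32}\cdot\frac{e^{|z_q|/s}}2\le Me^\psi,\qquad\text{and so}\qquad|z_q|\le s(\Lambda_N+\psi)\le66\sqrt{V_N\Lambda_N}.$$
Apply this to the last step of the phase that can change $z_q$. That step itself adds at most $n\eta$. Including the finish, the total change in any count is at most
$$66\sum_{N<32M}\sqrt{V_N\Lambda_N}+O(1).$$

If $M\le k$, the bound $V_N\le N$ shows that the sum is $O(\sqrt M)$. If $M>k$, the sum is at most
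$$\sum_{N\le k}\sqrt{N\log\frac{64M}N}+\sqrt{k\log\frac{64M}k}\,\sum_{N>k}\sqrt{\frac kN\log\frac{eN}k}=O(\sqrt{k\Lambda}).$$
In both cases it is $O(\sqrt{m\Lambda})$.

A count also changes only negligibly until its category has at most $32\Delta$ fractional members or the finish is reached. Integral coordinates never move again, so the remaining change is at most $64\Delta$. This proves (3). ∎

### B.5 The selector

**Proof of Theorem 1.** First suppose $K\succ0$. Keeping a single term of $p$ shows that $\Phi(\mathbf 1_S)\ge\log\det K_S$. Lemma 2 therefore provides $x^0\in P$ with
$$\Phi(x^0)+\varphi(x^0)\ge\max_{|S|=k}\Psi(S)-1 .$$

If $\sigma^2/\tau$ is the smallest of $\sigma^2/\tau$, $\sigma\sqrt\Lambda$ and $a\Delta/k$, then $\tau\ge\sigma/\sqrt\Lambda$. Apply Theorem 2 with $\tilde\varphi=\varphi$. Since $\gamma m/k=\sigma^2/\tau$, equations (1) and (2) give the claim.

Otherwise apply Theorem 2 with $\tilde\varphi=0$. The soft minimum is $1$-Lipschitz in the maximum norm, so (3) gives
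$$\varphi(\mathbf 1_S)\ge\varphi(x^0)-Ca\min\{\sqrt{m\Lambda},\Delta\}.$$
Adding (2) and dividing by $k$ again gives the claim.

For singular $K$, run the algorithm on $K'=(K+\xi I)/(1+\xi)$. Every nonsingular $K_S$ has smallest eigenvalue at least some $\mu_0\le1$, with $\log(1/\mu_0)$ polynomial in the input length. If $\xi\le\mu_0/k$, its log-determinant changes by at most one. If $K_S$ is singular, then $\det K'_S\le\xi k^k$.

We have $0\le\varphi\le ak$ on $P$, and the claimed loss is polynomially bounded. So a choice of $\xi$ with polynomial bit length rules out a singular $K_S$ for the returned set. The perturbation then adds at most $2/k$ to the loss, which the second term of the bound absorbs. ∎
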